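# The Error Guaranteed by a Metric Entropy Bound is Linear in the Radius

Claude

*Autonomous unpublished manuscript*

*Abstract*—**Suppose that all we know about a distribution is that, under it, a concept class has an $\epsilon$-cover of bounded size. We prove that for every class on a countable domain, the smallest error that can then be guaranteed is exactly $\min\{1/2,\kappa\epsilon\}$, where $\kappa$ depends only on the class. The same constant is the best competitive ratio of a learner that does not know the distribution against one that does. Its possible values are $0$ and all of $[1,\infty]$, and it equals $q/2$ for linear equations over the field with $q$ elements. We also characterize the classes for which the conjecture of Benedek and Itai is true, and show that they do not form a Borel set.**

*Index Terms*—**PAC learning, metric entropy, class of distributions, unlabeled data, minimax risk.**

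## I. Introduction

Let $\mathscr X$ be a countable set and $\mathscr C$ a nonempty class of subsets of $\mathscr X$, called concepts. We identify sets with their indicators. A *hypothesis* is a function $h:\mathscr X\to[0,1]$, read as the probability of predicting the label 1. For a probability measure $P$, put
$$d_P(c,h)=\sum_x P(x)\,|c(x)-h(x)|.$$
This is affine in $h$, and equals $P(c\triangle h)$ when $h$ is a set. A *rule* $T$ with $n$ examples maps $(\mathscr X\times\{0,1\})^n$ to hypotheses. It is applied to $\mathscr D_n(c)=((X_i,c(X_i)))_{i\le n}$, where the $X_i$ are i.i.d. with law $P$. For a class $\mathscr P$ of probability measures, define
$$\mathrm{er}(T;P,c)=E\,d_P(c,T(\mathscr D_n(c))),\qquad R_n(\mathscr P)=\inf_T\ \sup_{P\in\mathscr P,\,c\in\mathscr C}\mathrm{er}(T;P,c).$$
The numbers $R_n(\mathscr P)$ are at most $1/2$ and decrease to a limit $R_\infty(\mathscr P)$. We write $R_n(P)$ when $\mathscr P=\{P\}$, that is, when the distribution is known. We call $\mathscr C$ *learnable under* $\mathscr P$ if $R_\infty(\mathscr P)=0$. By rounding and Markov's inequality, this is probably approximately correct (PAC) learnability, with outputs not required to lie in $\mathscr C$.

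An *$\epsilon$-cover* is a collection of subsets of $\mathscr X$ such that every concept is at $d_P$-distance less than $\epsilon$ from one of them. Its least size $N(\epsilon,\mathscr C,P)$ is finite because $\mathscr X$ is countable, and the logarithm of this number is the metric entropy. Let
$$\mathscr P(\epsilon,N)=\{P:\ N(\epsilon,\mathscr C,P)\le N\}.$$
By Hoeffding's inequality, choosing the empirically best of $N$ hypotheses on $m$ fresh examples costs at most $\sqrt{2\ln(2N)/m}$ in expected error. Hence
$$R_m(P)\le\epsilon+\sqrt{2\ln(2N)/m},\qquad P\in\mathscr P(\epsilon,N).\tag{1}$$
This argument, due to Benedek and Itai [1], uses $P$ to find the cover. They conjectured that the condition
$$\sup_{P\in\mathscr P}N(\epsilon,\mathscr C,P)<\infty\quad\text{for all }\epsilon>0\tag{2}$$
implies learnability under $\mathscr P$ all the same. Dudley, Kulkarni, Richardson, and Zeitouni [2] refuted this with the class of coordinate sets of a binary cube.

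The conjecture does hold if $\mathscr P$ is compact, or has an interior point, in total variation [3]. The counterexample was strengthened in [4] and quantified in [5], where it is also shown that knowing $P$ helps by at most a constant factor for the class of all sets. Darnstädt and Simon [6] asked for *smart* learners, which compete under each $P$ with a learner that knows $P$, and obtained them for most $P$ with respect to a prior. Because the counterexample excludes smart learners in general, Dughmi and Pour [7], [8] weakened the benchmark. Learnability under a given $\mathscr P$ is studied further in [9], [10].

These results leave open what an entropy bound is worth for a given concept class. With $P$ known, a bound at radius $\epsilon$ guarantees error $\epsilon$ in the limit. With $P$ unknown, it guarantees
$$e(\epsilon)=\sup_N R_\infty(\mathscr P(\epsilon,N)).$$
Which functions $e$ can occur? Could $e(\epsilon)$ behave like $\sqrt\epsilon$, or tend to $1/4$ as $\epsilon\to0$?

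We show in Section II that $e(\epsilon)=\min\{1/2,\kappa\epsilon\}$ for every class, and we identify $\kappa$. In Section III we prove that a smart learner, in the sense of [7], exists exactly when $\kappa<\infty$, and that $\kappa$ is its optimal ratio. Section IV determines the possible values of $\kappa$. Section V characterizes the classes for which (2) always implies learnability. To our knowledge, neither characterization was previously available, and no class was known whose optimal ratio lies strictly between $1$ and $\infty$.

## II. A Linear Law

An *ensemble* is a finitely supported probability measure $Q$ on pairs $(P,c)$ with $c\in\mathscr C$. It generates data by first drawing $(P,c)$ and then drawing $\mathscr D_k(c)$ under $P$. Call $Q$ *blind of order $k$* if the law of these data is within $1/k$, in total variation, of some law under which the $k$ labels are independent fair bits, independent of the $k$ points. Blindness of order $k$ implies blindness of every smaller order. The notion abstracts the random coding argument of [2]. Comparison with random labels is also the basis of the equivalence between learning and refutation [11].

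Define the *critical radius* of $\mathscr C$ by
$$\rho=\inf\{r>0:\ \text{for some }N,\text{ there are blind ensembles of all orders with measures in }\mathscr P(r,N)\},$$
where $\inf\varnothing=\infty$, and put $\kappa=1/(2\rho)\in[0,\infty]$.

*Theorem 1:* For every class $\mathscr C$ and every $\epsilon>0$,
$$e(\epsilon)=\min\{1/2,\ \kappa\epsilon\}.$$

We need two lemmas. The first says that a blind ensemble defeats every rule, even one given a bit of advice.

*Lemma 1:* If $Q$ is blind of order $k>n$, and $T_0,T_1$ are rules with $n$ examples, then
$$E_Q\min_b\mathrm{er}(T_b;P,c)\ \ge\ \frac12-\frac1k-\frac1{\sqrt{k-n}}.$$

*Proof:* Train $T_b$ on the first $n$ examples, and let $V_b$ be its average loss on the other $k-n$. If the labels are fair bits, these losses are conditionally independent with mean $1/2$, so $E|V_b-1/2|\le 1/(2\sqrt{k-n})$. Thus $E\min_bV_b\ge1/2-1/\sqrt{k-n}$. Passing to the true law costs at most $1/k$. Finally, $E(\min_bV_b\mid P,c)\le\min_b\mathrm{er}(T_b;P,c)$. □

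The second lemma finds, inside any problem with error above $t$, a part of mass $2t$ on which the labels look like pure noise. It is an analogue of the hard-core lemma of Impagliazzo [12], with the optimal density obtained by Holenstein [13]. The entropy pigeonhole in its proof is familiar from correlation rounding [14].

*Lemma 2:* For every integer $k\ge2$ and every $\gamma\in(0,1)$ there is an $n$ with the following property. If $t>0$ and $R_n(\mathscr P)>t+\gamma$, then there is a blind ensemble of order $k$, each of whose measures $P'$ satisfies $P'\le P/(2t)$ for some $P\in\mathscr P$. In particular,
$$N(\epsilon/(2t),\mathscr C,P')\le N(\epsilon,\mathscr C,P)\quad\text{for all }\epsilon>0.\tag{3}$$

*Proof:* Take $K=\lceil k/\gamma^3\rceil$ and $n=\lceil32k^2K^2/\gamma^2\rceil$. The rules with $n$ examples form a countable product of intervals, which is compact and convex. On it, $\mathrm{er}(\cdot\,;P,c)$ is affine and, by dominated convergence, continuous. So the infimum defining $R_n$ is attained, and the minimax theorem [15] gives an ensemble $Q$ with measures in $\mathscr P$ such that
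$$E_Q\,\mathrm{er}(T;P,c)>t+\gamma\tag{4}$$
for every rule with at most $n$ examples. Draw $(P,c)$ from $Q$, and then an infinite sequence of examples $Z_i=(X_i,Y_i)$. This sequence is exchangeable.

We first make the labels nearly independent. Let
$$H_m=H(Y_{m+1}\mid X_{m+1},Z_1,\dots,Z_m),$$
measured in nats. By exchangeability, $H_m$ is nonincreasing, and it lies in $[0,\ln2]$. Among the multiples of $K$ there is therefore an $m\le n$ with $H_m-H_{m+K}\le K/n$. Put $W=(Z_1,\dots,Z_m)$, let $\vec X,\vec Y$ be the next $K$ points and labels, and define
$$\pi_W(y\mid x)=\Pr(Y_{m+1}=y\mid X_{m+1}=x,\ W).$$

Besides the *true* law of $(W,\vec X,\vec Y)$, consider the *ideal* law. It has the same marginal on $(W,\vec X)$, but the $K$ labels are conditionally independent, with laws $\pi_W(\cdot\mid X_i)$. The Kullback–Leibler divergence of the true law from the ideal one is
$$KH_m-H(\vec Y\mid\vec X,W).$$
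Expand the last entropy by the chain rule. Each term is at least the entropy of one label given its point and all the other $m+K-1$ examples, which is $H_{m+K-1}\ge H_{m+K}$. The divergence is thus at most $K^2/n$. By Pinsker's inequality, the two laws differ in $\ell_1$ norm by at most
$$\sqrt{2K^2/n}\le\gamma/(4k).\tag{5}$$

Next we make the labels fair. Let $a_W(x)=\min_y\pi_W(y\mid x)$. Keep each of the $K$ examples $(x,y)$ independently with probability $a_W(x)/\pi_W(y\mid x)$, where $0/0=0$. Let $S$ be the set of indices kept. The bound (5) remains valid when $S$ is adjoined to both laws.

Under the ideal law, an example at $x$ is kept and has label $y$ with probability $a_W(x)$, for either $y$. Given $(W,\vec X,S)$, the kept labels are therefore independent fair bits.

Under the true law, given $(W,P,c)$, the examples are kept independently with probability
$$p=\sum_xP(x)\,\frac{a_W(x)}{\pi_W(c(x)\mid x)}.$$
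If $p>0$ and $S$ is also given, the kept points are i.i.d. with law
$$P'(x)=\frac{P(x)}p\cdot\frac{a_W(x)}{\pi_W(c(x)\mid x)}\le\frac{P(x)}p,\tag{6}$$
and they are labeled by $c$. Applying (4) to the rule that predicts the more likely label under $\pi_W$, we obtain
$$Ep=2E\,a_W(X_{m+1})>2t+2\gamma.$$

It remains to discard the cases in which $p$ is small, without biasing the labels. Let
$$G=\{|S|\ge(2t+\gamma)K\},\qquad G'=G\cap\{p\ge2t\}.$$
On $G$ at least $k$ examples are kept. Under the true law, $E|S|/K=Ep$ gives $\Pr(G)>\gamma$, and Chebyshev's inequality gives
$$\Pr(G\setminus G')\le1/(4K\gamma^2)\le\gamma/(4k).$$
Let $\nu_w$ be the subprobability law of the first $k$ kept examples on $\{W=w\}\cap G'$, under the true law. Let $\nu'_w$ be their subprobability law on $\{W=w\}\cap G$, under the ideal law. Then
$$\sum_w\|\nu_w-\nu'_w\|_1\le\frac\gamma{2k},\qquad\sum_w\|\nu_w\|_1\ge\frac\gamma2.$$
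So some $w$ has $\nu_w\ne0$ and $\|\nu_w-\nu'_w\|_1\le\|\nu_w\|_1/k$. For this $w$ we have $\nu'_w\neq0$, and the two normalized measures are within $1/k$ in total variation.

Since $G$ depends only on $S$, the labels under the normalized $\nu'_w$ are fair bits independent of the points. The normalized $\nu_w$ is the law of the data generated by the conditional distribution of $(P',c)$ given $W=w$ and $G'$. This distribution has finite support, so it is a blind ensemble of order $k$. By (6), its measures satisfy $P'\le P/(2t)$. □

*Proof of Theorem 1:* Suppose that $0<t<e(\epsilon)$. There are $N$ and $\gamma$ such that $R_n(\mathscr P(\epsilon,N))>t+\gamma$ for all $n$. Lemma 2 gives blind ensembles of all orders with measures in $\mathscr P(\epsilon/(2t),N)$. Hence $\rho\le\epsilon/(2t)$, that is, $t\le\kappa\epsilon$. This proves $e(\epsilon)\le\min\{1/2,\kappa\epsilon\}$.

For the reverse inequality we may assume $\rho<\infty$. Let $r>\rho$, and choose $N$ so that there are blind ensembles of all orders with measures in $\mathscr P(r,N)$. Fix a point $x_0$ and put $\lambda=\min\{1,\epsilon/r\}$. For $P\in\mathscr P(r,N)$, let
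$$\tilde P=\lambda P+(1-\lambda)\delta_{x_0}.$$
Taking each member of an $r$-cover for $P$ both with and without $x_0$ shows that $\tilde P\in\mathscr P(\epsilon,2N)$.

Given a rule $T$ with $n$ examples and a bit $b$, define $T_b$ as follows. Replace each example independently by $(x_0,b)$ with probability $1-\lambda$, apply $T$, and average the output over the replacements. When $b=c(x_0)$, this simulates data drawn under $\tilde P$. Therefore
$$\mathrm{er}(T;\tilde P,c)\ge\lambda\min_b\mathrm{er}(T_b;P,c).$$
Lemma 1, with $k\to\infty$, gives $R_n(\mathscr P(\epsilon,2N))\ge\lambda/2$ for all $n$. Now let $r\downarrow\rho$. □

*Remark:* Suppose that, for a single radius $r$ and every $N$, some rule beats a coin toss uniformly on $\mathscr P(r,N)$, by however little. Then $\rho\ge r$ by Lemma 1. It follows that $e(\epsilon)\le\epsilon/(2r)$ at every radius, and so (2) implies learnability.

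## III. The Price of Not Knowing the Distribution

Following the definition of smart learning in [7], call a number $\alpha\in[0,\infty)$ *attainable* if there are rules $T^n$, $n\ge1$, with the following property. For every $m$ and every $\eta>0$ there is an $n$ such that
$$\mathrm{er}(T^n;P,c)\le\alpha R_m(P)+\eta\quad\text{for all }P\text{ and all }c\in\mathscr C.$$
Here $T^n$ uses $n$ examples, and neither $T^n$ nor $n$ may depend on $P$.

*Theorem 2:* A number $\alpha$ is attainable if and only if $\alpha\ge\kappa$.

We need a converse to (1). The packing argument of [1] loses a factor of two in the radius, which we cannot afford. The next lemma avoids the loss. As in [16], it starts by running a rule on all labelings of a sample.

*Lemma 3:* Let $m,L\ge1$ be integers and $\eta=1/L$. For every $P$,
$$N(R_m(P)+6\eta,\mathscr C,P)\le L(3L)^{2^mL^2}.$$

*Proof:* Let $T$ attain $R_m(P)$. Let $\nu$ be the product of $P^m$ with counting measure on $\{0,1\}^m$, and define $\Phi:L^2(\nu)\to L^2(P)$ by
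$$\Phi\varphi=\int\varphi(z)\,T(z)\,d\nu(z).$$
Its squared Hilbert–Schmidt norm is at most $2^m$. So at most $D=2^mL^2$ of its singular values exceed $\eta$.

The indicator $\varphi_c$ of the samples labeled by $c$ has norm 1. Its image $g_c=\Phi\varphi_c$ is the expected output of $T$, so $0\le g_c\le1$ and $d_P(c,g_c)\le R_m(P)$. Every $g_c$ is within $\eta$ of the unit ball of a fixed subspace of dimension at most $D$. That ball is covered by $(3L)^D$ balls of radius $\eta$. Hence the $g_c$ fall into at most $(3L)^D$ groups of diameter at most $4\eta$ in $L^2(P)$.

Choose one function $g$ from each group. The average of the indicators of the $L$ sets $\{g\ge l\eta\}$, $1\le l\le L$, is uniformly within $\eta$ of $g$. If $g_c$ is in the group of $g$, this average is within $R_m(P)+5\eta$ of $c$. Since $d_P(c,\cdot)$ is affine, so is one of the $L$ sets. □

We also use validation. For any countable list of rules there are rules $T^n$ such that, for each $T$ in the list,
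$$\limsup_{n\to\infty}\ \sup_{P,c}\ [\mathrm{er}(T^n;P,c)-\mathrm{er}(T;P,c)]\le0.\tag{7}$$
Indeed, among the first $n$ rules take those that use at most $n/2$ examples. Train them on the first half of the data and select the best on the second half. The expected loss from selection is at most $2\sqrt{\ln(2n)/n}$.

*Proof of Theorem 2:* If $\alpha$ is attainable, then (1) gives $e(\epsilon)\le\alpha\epsilon$ for all $\epsilon$. By Theorem 1, $\kappa\le\alpha$.

Conversely, let $\kappa<\infty$. Apply (7) to the minimax rules for $\mathscr P(\epsilon,N)$, for all rational $\epsilon$, all $N$, and all sample sizes. Fix $m$ and $\eta=1/L$, and let $N$ be the bound in Lemma 3. Every $P$ belongs to $\mathscr P(\epsilon,N)$ for some multiple $\epsilon$ of $\eta$ with $\epsilon\le R_m(P)+7\eta$. Only finitely many values of $\epsilon$ arise. For each of them, by Theorem 1, some rule in the list has error at most $\kappa\epsilon+\eta$ throughout $\mathscr P(\epsilon,N)$. Thus, for large $n$ and all $P$ and $c$,
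$$\mathrm{er}(T^n;P,c)\le\kappa R_m(P)+(7\kappa+2)\eta.$$
Since $\eta$ is arbitrarily small, $\kappa$ is attainable. □

## IV. Examples

Our supply of blind ensembles is the example of [2], in the form given to it in [5].

*Lemma 4:* Let $c_1,\dots,c_M\in\mathscr C$ be independent events under a probability measure $U$, each of probability $\delta\in(0,1/2]$. Put
$$P_i=\tfrac12U(\cdot\mid c_i)+\tfrac12U(\cdot\mid\mathscr X\setminus c_i).$$
If $M\ge k^2\delta^{-k}$, the uniform measure on the pairs $(P_i,c_i)$ is blind of order $k$.

*Proof:* Write $\delta_1=\delta$ and $\delta_0=1-\delta$. Take as reference the product of $U^k$ with the law of $k$ fair bits. The data generated by $(P_i,c_i)$ have density
$$L_i=\prod_{l\le k}1\{c_i(x_l)=y_l\}/\delta_{y_l}.$$
Under the reference law, given the labels, the $L_i$ are independent, with mean 1 and second moment at most $\delta^{-k}$. Hence
$$E\Big|\frac1M\sum_iL_i-1\Big|\le\sqrt{\delta^{-k}/M}\le\frac1k.\qquad\square$$

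For instance, let $\mathscr X$ consist of the binary sequences with finitely many ones, and let $\mathscr C$ consist of the coordinate sets. Let $U$ make the first $M$ coordinates independent with mean $\delta$, and the others zero. Then $\{\varnothing,c_i\}$ is an $\epsilon$-cover under $P_i$ for every $\epsilon>\delta$. Thus $\kappa=\infty$ for the class of [2].

*Theorem 3:*

a) If $\mathscr C$ has finite Vapnik–Chervonenkis (VC) dimension, then $\kappa=0$. Otherwise $\kappa\ge1$.

b) Let $\mathscr X$ be the space of finitely supported sequences over the field $\mathbb F_q$. Let $A\subset\mathbb F_q$ with $1\le|A|\le q/2$, and let $\mathscr C$ consist of the sets $\{x:\langle a,x\rangle+b\in A\}$, where $a\in\mathscr X$ and $b\in\mathbb F_q$. Then $\kappa=q/(2|A|)$.

c) Every value in $[1,\infty]$ is the constant $\kappa$ of some class.

*Proof:* a) A class of finite VC dimension is learnable under the class of all measures [17]. So $e\equiv0$ and $\kappa=0$.

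If the dimension is infinite, let $P$ be uniform on a shattered set of $k^3$ points, and let $c$ have a uniformly random trace on this set. A sample of $k$ points has a repetition with probability at most $1/k$, so this ensemble is blind of order $k$. Since $\{\varnothing,\mathscr X\}$ is an $\epsilon$-cover for every $\epsilon>1/2$, we get $\rho\le1/2$.

b) Put $\delta=|A|/q$. Apply Lemma 4 with $U$ uniform on $\mathbb F_q^M$ and $c_i=\{x:x^i\in A\}$. If $a^j\ne0$ for some $j\le M$ other than $i$, then $\langle a,x\rangle+b$ is uniform under $P_i$, and the corresponding concept has measure $\delta$. Every other concept agrees $P_i$-almost surely with one of the at most $q^2$ sets $\{x:a^ix^i+b\in A\}$. Hence $P_i\in\mathscr P(r,q^2+1)$ for all $r>\delta$, and $\kappa\ge1/(2\delta)$.

The upper bound uses only the following property, which holds on choosing $b$ and enough coordinates of $a$ uniformly at random.

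$(*)$ For each finite $F\subset\mathscr X$ there is a random concept $c$ whose values on $F$ are pairwise independent, with means in $[\delta,1/2]$.

Let $P$ have an $\epsilon$-cover $g_1,\dots,g_N$, and let $F$ be a finite set of points, each of mass less than $\theta$. Each variable $P((c\triangle g_l)\cap F)$ has mean at least $\delta P(F)$ and variance at most $\theta/4$. By Chebyshev's inequality, with positive probability all $N$ of them are at least $\delta P(F)-\sqrt{N\theta}$. One of them is always less than $\epsilon$. Therefore the points of mass less than $\theta$ have total mass at most $(\epsilon+\sqrt{N\theta})/\delta$.

Consider the rule that repeats the labels it has seen and outputs $1/2$ elsewhere. Its error on $\mathscr P(\epsilon,N)$ is at most
$$\frac{\epsilon+\sqrt{N\theta}}{2\delta}+\exp(-n\theta).$$
Letting $n\to\infty$ and then $\theta\to0$ gives $e(\epsilon)\le\epsilon/(2\delta)$. By Theorem 1, $\kappa\le1/(2\delta)$.

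c) The value $\infty$ was obtained above. Given $\delta\in(0,1/2]$, take the classes of b) with $q=2^j$ and $|A|=\lceil\delta2^j\rceil$, $j\ge1$, on disjoint domains. Let $\mathscr C$ consist of the sets whose trace on each domain belongs to the corresponding class. Property $(*)$ holds, by independent choices on the different domains, so $\kappa\le1/(2\delta)$. The ensembles on the $j$th domain give $\rho\le\lceil\delta2^j\rceil2^{-j}$ for every $j$. Hence $\kappa=1/(2\delta)$. □

*Remark:* In the sense of Theorem 2, knowing the distribution is worth nothing for a linear equation modulo 2, and is worth exactly a factor $3/2$ for a linear equation modulo 3.

## V. Bounds at All Radii

Call $\mathscr C$ a *Benedek–Itai class* if it is learnable under every $\mathscr P$ satisfying (2). By Theorem 1, every class with $\kappa<\infty$ is one. The exact condition involves all radii at once.

For a finite sequence $s=(s_1,\dots,s_k)$ of positive integers, put
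$$\mathscr P_s=\bigcap_{j\le k}\mathscr P(2^{-j},s_j).$$
Let $\tau(\mathscr C)$ consist of the empty sequence and all $s$ for which some blind ensemble of order $k$ has its measures in $\mathscr P_s$. This set is a *tree*, that is, it is closed under taking initial segments.

*Theorem 4:* The following are equivalent.

a) One sequence of rules learns $\mathscr C$ under every $\mathscr P$ satisfying (2).

b) $\mathscr C$ is a Benedek–Itai class.

c) $R_\infty(\mathscr P)<1/2$ for every $\mathscr P$ satisfying (2).

d) The tree $\tau(\mathscr C)$ has no infinite branch.

*Proof:* Clearly a) implies b), and b) implies c).

Suppose that $(s_1,s_2,\dots)$ is a branch. For each $k$, choose a blind ensemble $Q_k$ witnessing its first $k$ terms, and let $\mathscr P$ consist of all the measures that occur. At radius $2^{-j}$, the measures of the $Q_k$ with $k\ge j$ have covering number at most $s_j$, and only finitely many measures remain. So (2) holds. By Lemma 1, $R_\infty(\mathscr P)=1/2$. Thus c) implies d).

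Assume d), and apply (7) to the minimax rules for all $\mathscr P_s$ and all sample sizes. Let $\mathscr P$ satisfy (2), and put $N_j=\sup_{P\in\mathscr P}N(2^{-j},\mathscr C,P)$. Fix $i\ge1$. There is a $k\ge2$ with $(N_{i+1},\dots,N_{i+k})\notin\tau(\mathscr C)$. Let $s=(N_1,\dots,N_{i+k})$.

If $R_\infty(\mathscr P_s)>2^{-i}$, then Lemma 2 applies with $t=\gamma=2^{-i-1}$. By (3), it gives a blind ensemble of order $k$ whose measures satisfy $N(2^{-j},\mathscr C,P')\le N_{i+j}$ for $j\le k$. This contradicts the choice of $k$. Hence $R_\infty(\mathscr P_s)\le2^{-i}$. Since $\mathscr P\subset\mathscr P_s$ and $i$ is arbitrary, (7) gives a). □

Conditions on infinite trees also govern universal learning [18]. One might still hope to replace d) by the finiteness of some dimension. The last theorem rules this out. Describe a countable class by a list of its members, that is, by a point of the Cantor space $\{0,1\}^{\mathscr X\times\mathbb N}$.

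*Theorem 5:* For infinite $\mathscr X$, the lists describing Benedek–Itai classes form a complete coanalytic set, which is therefore not Borel. Moreover, there is a Benedek–Itai class with $\kappa=\infty$.

*Proof:* The failure of d) asserts the existence of a branch, together with sequences of ensembles, comparison laws, and covers, subject to countably many Borel conditions. It is thus an analytic property. The trees with no infinite branch form a complete coanalytic set [19]. For the first assertion, it therefore suffices to associate continuously with each tree $\Gamma$ a class $\mathscr C_\Gamma$ that is Benedek–Itai exactly when $\Gamma$ has no infinite branch.

For $s=(s_1,\dots,s_k)$ with $k\ge1$, let $\mathscr X_s$ be a copy of $\{0,1\}^k\times\{0,1\}^M$, where $M=k^22^{k^2}$. Order it lexicographically. For $j\le k$, a *$j$-slice* is a subset obtained by fixing the first $j$ bits. Let $\mathscr C_s$ consist of

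- the coordinate sets $c_1,\dots,c_M$ of the second factor, and
- for each $j\le k$, the concepts *of level $j$*: all unions of at most $2^{s_j}$ intervals lying in a single $j$-slice.

Identify $\mathscr X$ with the disjoint union of all the $\mathscr X_s$. List the members of all the $\mathscr C_s$ in a fixed order, and replace by $\varnothing$ those with $s\notin\Gamma$. This list depends continuously on $\Gamma$ and defines $\mathscr C_\Gamma$.

For $s\in\Gamma$ of length $k$, let $U$ be the product measure on $\mathscr X_s$ under which the first $k$ bits are fair and the others have mean $2^{-k}$. Lemma 4 gives a blind ensemble of order $k$ with measures $P_i$. Let $j<k$. Apart from $c_i$ and the members of $\mathscr C_s$ of level at most $j$, every concept has $P_i$-measure less than $2^{-j}$. Those members form a class of VC dimension at most $2\cdot2^{\max(s_1,\dots,s_j)}$. Covering numbers are bounded in terms of the radius and the VC dimension alone [20]. Hence
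$$N(2^{-j},\mathscr C_\Gamma,P_i)\le B(s_1,\dots,s_j)\tag{8}$$
for some function $B$ that does not depend on $k$. If $\Gamma$ has an infinite branch, then (8) gives an infinite branch of $\tau(\mathscr C_\Gamma)$, and the class is not Benedek–Itai.

Suppose now that $\Gamma$ has no infinite branch. Let $\mathscr P$ satisfy (2), fix $\epsilon>0$, and put
$$b_j=1+\sup_{P\in\mathscr P}N(\epsilon2^{-j-3},\mathscr C_\Gamma,P).$$
Call $s\in\Gamma$ *small* if $s_j\le b_j$ for all $j$. By König's lemma there are only finitely many small sequences. Let $J$ exceed all their lengths. Choose $\theta>0$ with $\theta\le\epsilon2^{-j-b_j-1}$ for $j\le J$, and with $\theta\le\epsilon/|\mathscr X_s|$ for all nonempty small $s$. Given $P\in\mathscr P$, call a point *light* if its mass is less than $\theta$.

We claim that, for each nonempty $s\in\Gamma$, the light points of $\mathscr X_s$ have total mass at most $\epsilon$. This is clear if $s$ is small. Otherwise, let $j$ be the first index with $s_j>b_j$, so that $j\le J$. If the claim fails, some $j$-slice has light mass greater than $\epsilon2^{-j}$. Scan this slice in order, closing an interval whenever its light mass reaches $u=\epsilon2^{-j-b_j-1}$. Each interval uses light mass less than $2u$, so we can form $2^{b_j}$ of them.

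Index these intervals by the binary words of length $b_j$. For each position, take the union of the intervals whose word has a 1 there. This gives $b_j$ concepts of level $j$, at mutual distance at least $2^{b_j-1}u=\epsilon2^{-j-2}$. Then $N(\epsilon2^{-j-3},\mathscr C_\Gamma,P)\ge b_j$, contrary to the definition of $b_j$. The claim follows.

With probability at least $1-\theta^{-1}\exp(-n\theta)$, a sample of size $n$ contains every point that is not light. A concept consistent with such a sample differs from the target only at light points of at most two sets $\mathscr X_s$, so its error is at most $2\epsilon$. As $\theta$ does not depend on $P$, every consistent rule with values in $\mathscr C_\Gamma$ learns under $\mathscr P$. This proves the first assertion.

For the second, let $\Gamma$ consist of the initial segments of the sequences
$$(j,\underbrace{1,\dots,1}_{j},k,\underbrace{1,\dots,1}_{k}),\qquad j,k\ge1.$$
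This tree has no infinite branch, so $\mathscr C_\Gamma$ is Benedek–Itai. For fixed $j$, these sequences share their first $j$ terms and have unbounded length. By (8), $\rho\le2^{-j}$ for every $j$, and so $\kappa=\infty$. □

*Remark:* A condition stated by quantifying over integers, rationals, and finite tuples of points and concepts defines a Borel set. This includes the finiteness of the VC dimension, and the finiteness at every scale of a scale-sensitive dimension defined in this way. No such condition characterizes the Benedek–Itai classes. That conclusion also holds when rules must take values in $\mathscr C$, as in [2], since the successful rules in the last proof do so. Theorems 1, 2, and 4 are proved only for unrestricted outputs and countable domains. Their analogues for rules with values in $\mathscr C$, or for general Borel spaces, remain open.
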